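# Universal Approximation by Mutation in Large Rock-Paper-Scissors Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replicator-mutator equations for Rock-Paper-Scissors with an odd number $n$ of strategies, where a win pays $1$ and a loss costs $1+\epsilon$. The main result is that the choice of which strategies mutate into which is enough to approximate any smooth flow that points strictly into a ball. Given such a flow and an accuracy, for every sufficiently large odd $n$ there is a mutation graph, with the same rate $\mu$ on every pathway, that reproduces the flow's vector field to that accuracy in the slow modulation of small oscillations about coexistence. This holds for all time on a trapping region, throughout an open wedge of parameters with its tip at the zero-sum, zero-mutation limit, and for both additive and multiplicative mutation. In particular, for large $n$, any prescribed number of attracting sets with positive topological entropy can coexist arbitrarily close to that limit. For additive mutation we also prove that stable limit cycles occur near the limit for every odd $n$ and generic mutation rates, and for every nonzero pattern when $n=3$.

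## I. Introduction

Rock-Paper-Scissors can be played with any odd number of weapons, each beating half of the others. The five-weapon version is known as Rock-Paper-Scissors-Lizard-Spock. In evolutionary theory such games describe communities in which no species is best, and their dynamics are usually modeled by the replicator equations [1]. When the game is zero-sum these equations are integrable [2,3].

Mutation changes the picture. For three strategies, Mobilia [4] found that uniform mutation creates a stable limit cycle. Toupo and Strogatz [5] found such cycles for many other patterns of mutation, arbitrarily close to the limit of a zero-sum game without mutation. For patterns that preserve the uniform state, their threshold depends only on the number of pathways. They asked whether every pattern produces cycles near that limit, and what happens when mutation acts multiplicatively, at birth. Hopf bifurcations have also been analyzed for multiplicative mutation [6] and for circulant games with more strategies [7]. Chaos has been seen numerically in other replicator-mutator systems [8,9].

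Behind these questions lies a broader one: how much can the pattern of a weak mutation matter? We give a two-part answer.

The first instability is insensitive to the pattern. For additive mutation and any odd $n$, coexistence gives way to a stable limit cycle, provided that mutation damps every Fourier mode and one mode is damped least (Theorem 1). For $n=3$ this covers every nonzero pattern.

Beyond that, the pattern can matter as much as possible. For large odd $n$, a suitable mutation graph makes the game simulate, to any accuracy, any prescribed flow pointing into a ball (Theorem 2).

The closest precedents for Theorem 2 are the universality theorems of Smale [10] for competing species, of Kozlov and Vakulenko [11] for Lotka-Volterra systems, and of Andrade, Frongillo and Piliouras [12] for replicator dynamics. In all three, the interactions are designed to fit the target flow. Here the game is the standard one, arbitrarily close to an integrable system, and the target is encoded in an unweighted graph. Our simulation also holds on a trapping region with nonempty interior, so it survives small perturbations of the equations.

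## II. Rock-Paper-Scissors game with $n$ strategies

Let $n=2N+1\ge3$, and label the strategies by $\mathbb Z_n$. Strategy $i$ beats $j$ if the residue of $i-j$ in $\{1,\dots,n-1\}$ is odd. The winner receives $1$, the loser receives $-(1+\epsilon)$, and a tie pays $0$. After relabeling, this is the usual game in which each strategy beats the preceding $N$.

Let $x_j$ be the frequency of strategy $j$, let $f_j$ be its expected payoff, and put $\phi=\sum x_jf_j$. A *mutation pattern* is a set of weights $M_{ij}\ge0$, with $i$ mutating into $j$ at rate $\mu M_{ij}$. It is a *graph* if every weight is $0$ or $1$, and *undirected* if $M_{ij}=M_{ji}$. The additive equations are

$$
\dot x_j=x_j(f_j-\phi)+\mu(\mathcal Mx)_j,\qquad (\mathcal Mx)_j=\sum_i(M_{ij}x_i-M_{ji}x_j). \tag{1}
$$

In the multiplicative version, individuals reproduce at rate $B+f_j$, for a fixed background fitness $B>1$, and offspring mutate with probabilities $\mu M_{ij}/B$. This replaces $\mathcal Mx$ by $\mathcal M[x(1+f/B)]$. Products of vectors are taken componentwise.

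The zero-sum payoff matrix $\mathcal T$ satisfies

$$
(\mathcal Tx)_j+(\mathcal Tx)_{j+1}=x_j-x_{j+1}, \tag{2}
$$

and $f=(1+\epsilon/2)\mathcal Tx+\frac\epsilon2(x-1)$. Put

$$
u=nx-1,\qquad \kappa=\frac{\epsilon}{2n\mu},\qquad \nu=\frac{n\mu}{1+\epsilon/2}.
$$

Let a prime denote differentiation with respect to $(1+\epsilon/2)t/n$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb Z_n$. For bounded $\kappa$ the equations become $u'=F_0+\nu F_1+O(\nu^2)$, where

$$
F_0=(1+u)\mathcal Tu,\qquad
F_1=\kappa(1+u)(u-\langle u^2\rangle)+\mathcal M(1+u)+\frac{\mathcal MF_0}{nB}. \tag{3}
$$

In the additive version, both the last term and the $O(\nu^2)$ remainder are absent.

Write $u_j=\sum_{k\ne0}\hat u_ke^{-2\pi \mathrm ijk/n}$ and $\|u\|^2=\sum_{k=1}^N|\hat u_k|^2$. By Eq. (2), $\mathcal T$ multiplies $\hat u_k$ by $\mathrm i\omega_k$, where

$$
\theta_k=\pi k/n,\qquad \omega_k=\tan\theta_k .
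$$

We also set

$$
\alpha_k=\frac1{\omega_k},\qquad
\sigma_k=\frac1n\sum_{i,j}M_{ij}\Big(1-\cos\frac{2\pi k(i-j)}n\Big),\qquad \gamma_k=\kappa-\sigma_k .
$$

## III. Cyclic mutations

A pattern is *cyclic* if $M_{ij}$ depends only on $j-i$. In this section the pattern is cyclic, and in the multiplicative version it is also undirected. The field $F_0+\nu F_1$ then reads

$$
\hat u_k'=\lambda_k\hat u_k+\frac12\sum_{l+m=k}q_{lm}\hat u_l\hat u_m-2\nu\kappa\,\hat u_k\|u\|^2, \tag{4}
$$

where all indices are nonzero modulo $n$. Up to purely imaginary multiples of $\nu$,

$$
\lambda_k=\mathrm i\omega_k+\nu\gamma_k,\qquad q_{lm}=\mathrm i(\omega_l+\omega_m)+2\nu\kappa .
$$

**Lemma 1.** *For small $\nu$ there are cubic polynomials $z_k^\nu=\hat u_k+O(\|u\|^2)$, smooth in $\nu$, such that along Eq. (4)*

$$
z_k'=z_k\Big(\lambda_k+\sum_{l=1}^NG_{kl}|z_l|^2\Big)+O(\|u\|^4),\qquad \operatorname{Re}G_{kl}=\nu C_{kl}+O(\nu^2).
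$$

*Here $C_{kk}=\frac12r_{kk}-2\kappa$ and $C_{kl}=r_{kl}+r_{k,-l}-2\kappa$ for $k\ne l$, where*

$$
r_{kl}=(1+\alpha_l^2)\,\alpha_k\alpha_{k+l}\,(\gamma_{k+l}-\gamma_k-\gamma_l)-2\kappa\,\alpha_l(\alpha_k+\alpha_{k+l}). \tag{5}
$$

*Proof.* By cyclic symmetry, the indices of every monomial in the $k$th equation sum to $k$. At $\nu=0$ the relevant divisors are

$$
\begin{aligned}
\omega_k+\omega_l-\omega_{k+l}&=-\omega_k\omega_l\omega_{k+l},\\
\omega_k+\omega_l+\omega_m-\omega_{k+l+m}&=-\frac{\sin\theta_{k+l}\sin\theta_{k+m}\sin\theta_{l+m}}{\cos\theta_k\cos\theta_l\cos\theta_m\cos\theta_{k+l+m}} .
\end{aligned} \tag{6}
$$

The first never vanishes. The second vanishes only when two of $k,l,m$ cancel modulo $n$. All nonzero divisors have modulus at least $n^{-3}$.

The substitution

$$
\hat u_k=z_k+\frac12\sum_{l+m=k}\frac{q_{lm}z_lz_m}{\lambda_l+\lambda_m-\lambda_k}
$$

therefore removes the quadratic terms. A cubic substitution then removes every cubic term except the $z_k|z_l|^2$, whose coefficients it leaves unchanged. Invert these substitutions and truncate at degree three to define $z_k^\nu$.

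Collecting the remaining terms gives $G_{kk}=\frac12R_{kk}-2\nu\kappa$ and $G_{kl}=R_{kl}+R_{k,-l}-2\nu\kappa$, where

$$
R_{kl}=\frac{q_{k+l,-l}\,q_{kl}}{\lambda_k+\lambda_l-\lambda_{k+l}} .
$$

This is imaginary whenever all the $q$'s and $\lambda$'s are. The imaginary corrections thus do not affect its real part at first order. With $\Delta=-\omega_k\omega_l\omega_{k+l}$,

$$
\partial_\nu\operatorname{Re}R_{kl}\big|_{\nu=0}
=\frac{(\omega_{k+l}-\omega_l)(\omega_k+\omega_l)}{\Delta^2}(\gamma_{k+l}-\gamma_k-\gamma_l)+\frac{2\kappa(\omega_k+\omega_{k+l})}{\Delta}.
$$

Since $(\omega_{k+l}-\omega_l)(\omega_k+\omega_l)=\omega_k\omega_{k+l}(1+\omega_l^2)$, this equals $r_{kl}$. ∎

Equation (5) contains the mechanism of the paper. Two long waves $k$ and $l$ drive nearly resonant waves at $k+l$ and $k-l$. Damping of the first makes $k$ and $l$ compete, while damping of the second transfers intensity between them. The mutation pattern controls both dampings. A similar mechanism leads to Lotka-Volterra equations for wave intensities in plasmas [13].

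## IV. Generic mutations

We now drop the assumption that the pattern is cyclic.

**Theorem 1.** *Consider additive mutation with $n$ odd. Suppose that the minimum of $\sigma_1,\dots,\sigma_N$ is positive and is attained at a single index $k$. For every sufficiently small $\mu>0$, the equilibrium near the uniform state loses stability in a supercritical Hopf bifurcation at*

$$
\epsilon_h=2n\sigma_k\,\mu+O(\mu^2).
$$

*In particular, stable limit cycles occur arbitrarily close to $(\epsilon,\mu)=(0,0)$.*

The hypothesis holds for an open dense set of weights, and for every single pathway when $n$ is prime. When $n=3$ it holds for every nonzero pattern, and $\epsilon_h=3\mu\sum M_{ij}+O(\mu^2)$. This accounts for the pathway-counting rule of Ref. [5].

*Proof.* The vector field depends smoothly on the parameters $(\nu\kappa,\nu M)$. When they vanish, the eigenvalues $\pm \mathrm i\omega_l$ are simple and nonzero. So the equilibrium and its eigenvalues $\lambda_l$ continue smoothly.

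There is no resonance $2\omega_k=\pm\omega_l$. To see this, let $\zeta=e^{2\pi \mathrm i/n}$. Since $\prod_{l=1}^{n-1}(1+\zeta^l)=1$, each $1+\zeta^l$ is a unit of $\mathbb Z[\zeta]$. Hence $\mathrm i\omega_l=1-2/(1+\zeta^l)$ is congruent to $1$ modulo $2$ in that ring, whereas $2\mathrm i\omega_k$ is congruent to $0$.

Let $L,D_2,D_3$ be the first three derivatives of the field at the equilibrium. Let $e$ be an eigenvector for $\lambda_k$ with $\langle|e|^2\rangle=1$, and let $e^*$ be the left eigenvector with $e^*e=1$. By nonresonance,

$$
G=\tfrac12e^*\Big[D_3(e,e,\bar e)+2D_2\big(e,(2\operatorname{Re}\lambda_k-L)^{-1}D_2(e,\bar e)\big)+D_2\big(\bar e,(2\lambda_k-L)^{-1}D_2(e,e)\big)\Big]
$$

is smooth in the parameters near zero. The Hopf theorem [14] gives a stable cycle if $\lambda_k$ crosses the imaginary axis transversally, the other pairs have negative real part, and $\operatorname{Re}G<0$.

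A cyclic relabeling of the pattern changes neither $G$ nor the $\lambda_l$. Their differentials at zero are therefore unchanged if $M$ is replaced by its average over all such relabelings. That average is a cyclic pattern with the same $\sigma_l$, and for it $G=G_{kk}$. Thus

$$
\operatorname{Re}\lambda_l=\nu(\kappa-\sigma_l)+O(\nu^2),\qquad \operatorname{Re}G=\nu C_{kk}+O(\nu^2).
$$

The implicit function theorem, applied to $\operatorname{Re}\lambda_k/\nu$, gives a transversal crossing at $\kappa=\sigma_k+O(\mu)$. All other modes are still stable there. At $\kappa=\sigma_k$, Eq. (5) and the identity $2\alpha_k\alpha_{2k}=\alpha_k^2-1$ give

$$
C_{kk}=-\tfrac14(1+\alpha_k^2)\big[(\alpha_k^2-1)(\sigma_{2k}-\sigma_k)+6\sigma_k\big].
$$

We have $\sigma_k\le\sigma_{2k}$ by minimality, and $\sigma_{2k}\le4\sigma_k$ because $1-\cos2\theta\le4(1-\cos\theta)$. So the bracket is at least $3\sigma_k>0$. ∎

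## V. Complex mutations

Much more can happen when several modes become unstable together. We first say what it means to simulate a flow.

A *trap* for a vector field $F$ is a compact set of the form

$$
\mathcal N=\{x\in\Omega:\psi_1(x)\le0,\dots,\psi_s(x)\le0\},
$$

where $\Omega$ is open, the $\psi_i$ are smooth, and $F\cdot\nabla\psi_i<0$ at every point of $\mathcal N$ where $\psi_i=0$. Trajectories never leave a trap. Its maximal invariant set is called an *attracting set*.

Let $Y$ be a smooth vector field on the closed unit ball $\mathbb B\subset\mathbb R^q$, pointing strictly inward on the boundary. We say that $F$ *simulates $Y$ to accuracy $\delta$* if there are a trap $\mathcal N$, a smooth map $\Pi:\Omega\to\mathbb R^q$ with $\Pi(\mathcal N)\subset\mathbb B$, a speed $c>0$, and a continuous map $\iota:\mathbb B\to\{\psi_1<0,\dots,\psi_s<0\}$ such that

$$
\big|c^{-1}D\Pi\,F-Y\circ\Pi\big|<\delta\ \text{ on }\mathcal N,\qquad |\Pi\circ\iota-\mathrm{id}|<\delta\ \text{ on }\mathbb B .
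$$

In words, along every trajectory in the trap the observable $\Pi$ obeys the target equation up to an error $\delta$, for all time. Every initial state of the target is represented to within $\delta$.

This property is independent of coordinates. Since the inequalities are strict, it also persists when $F$ is changed by a uniformly small amount on $\mathcal N$.

**Theorem 2.** *Let $Y$ be as above, let $\delta>0$, and take either additive or multiplicative mutation. For every sufficiently large odd $n$ there are an undirected cyclic mutation graph, a nonempty open interval $\mathcal J\subset(0,\infty)$, and $\mu_0>0$ such that the replicator-mutator equations simulate $Y$ to accuracy $\delta$ whenever*

$$
0<\mu<\mu_0,\qquad \epsilon/\mu\in\mathcal J .
$$

*The trap lies near the uniform state, and the speed is proportional to $\mu$.*

**Corollary.** *Let $Q\ge1$. For every sufficiently large odd $n$ there are a mutation graph and a wedge as in Theorem 2, throughout which the equations have at least $Q$ disjoint attracting sets, each with positive topological entropy.*

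The proof has three ingredients. The mode intensities nearly obey Lotka-Volterra equations (Sec. V A). Competitive Lotka-Volterra systems can simulate $Y$ (Sec. V B). A graph can supply the required coefficients (Sec. V C).

### A. Slow variables

Lemma 1 alone is not enough, because its remainder does not vanish as $\nu\to0$. We correct it using exact integrals of the zero-sum game. They come from the Lax pair of the Veselov-Shabat dressing chain [15], whose relation to this game is described in Ref. [16].

We write $\mathcal O(\xi)$ for a quantity bounded by $n^p\xi$ when $\|u\|\le n^{-p}$, where $p$ is an absolute constant. Constants in $O_n$ may depend on $n$ in any way.

**Lemma 2.** *For an undirected cyclic graph, $0\le\kappa\le n$, and small $\nu$, there are real polynomials $V_1,\dots,V_N$ in $u$, depending on the parameters, such that*

$$
V_k=|\hat u_k|^2+\mathcal O(\|u\|^3)+O_n(\nu), \tag{7}
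$$

$$
V_k'=2\nu\Big[V_k\Big(\gamma_k+\sum_lC_{kl}V_l\Big)+\mathcal O(\|u\|^5)+O_n(\nu)\Big]. \tag{8}
$$

*Proof.* Since $n$ is odd, we can write $1+u_j=g_j+g_{j+1}$ in a unique way. Equation (2) then gives $(\mathcal Tu)_j=g_j-g_{j+1}$. With $c=2\cos\theta_k$, put

$$
T_j=\begin{pmatrix}c(1+u_j)&-1\\1&0\end{pmatrix},\qquad
U_j=\begin{pmatrix}-g_j&1/c\\-1/c&g_j\end{pmatrix}.
$$

Direct multiplication shows that $T_j'=U_{j+1}T_j-T_jU_j$ along $F_0$. Hence

$$
H_k=\frac{(-1)^k\operatorname{tr}(T_n\cdots T_1)-2}{n^2\alpha_k^2}
$$

is a cyclically invariant integral of $F_0$.

At $u=0$ all the $T_j$ equal a matrix $T$ with $T^n=(-1)^kI$ and $(T^{r-1})_{11}=\sin r\theta_k/\sin\theta_k$. The trace therefore has no linear term. Using $\langle u\rangle=0$, its quadratic term is

$$
-(-1)^k\,4\alpha_k^2\sum_{i<j}u_iu_j\sin^2\big((j-i)\theta_k\big)=(-1)^kn^2\alpha_k^2|\hat u_k|^2 .
$$

For $r\ge1$, its term of degree $r$ is at most $(n^2\max|u_j|)^r$ in modulus, even for complex $u$. Thus $H_k=|\hat u_k|^2+\mathcal O(\|u\|^3)$. Cauchy's estimates give the corresponding $\mathcal O$ bounds for the Taylor remainders used below and for their gradients.

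Let $I_k^\nu=|z_k^\nu|^2$. By the lower bound on the divisors (6), the coefficients of $z_k^\nu$ and their $\nu$-derivatives at $\nu=0$ are bounded by a fixed power of $n$. So are the $C_{kl}$.

By Lemma 1, the derivative of $H_k-I_k^0$ along $F_0$ begins at degree five. In the coordinates $z^0$, the field $F_0$ has no quadratic part. So the cubic and quartic terms of $H_k-I_k^0$ in these coordinates are invariant under the linear flow. They are also cyclically invariant. By Eq. (6), the cubic term vanishes and the quartic term is a quadratic form $P_k(I_1^0,\dots,I_N^0)$. Consequently

$$
J_k=H_k-P_k(H_1,\dots,H_N)=I_k^0+\mathcal O(\|u\|^5)
$$

is an exact integral of $F_0$.

Set $V_k=J_k-I_k^0+I_k^\nu$. This satisfies Eq. (7), and $V_k'$ vanishes identically at $\nu=0$. Since $F_1(0)=0$, the term $J_k-I_k^0$ contributes $\mathcal O(\|u\|^5)$ to $\partial_\nu V_k'|_{\nu=0}$. By Lemma 1, the term $I_k^\nu$ contributes

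$$
2I_k^0\Big(\gamma_k+\sum_lC_{kl}I_l^0\Big)+\mathcal O(\|u\|^5).
$$

Substituting $I_l^0=V_l+\mathcal O(\|u\|^5)+O_n(\nu)$ gives Eq. (8). ∎

### B. Competition can simulate any target

**Lemma 3.** *For every $Y$ and $\delta$ there is a system*

$$
\dot y_i=y_i\Big(\rho_i-\sum_{j=1}^db_{ij}y_j\Big),\qquad b_{ij}>0\ \text{ for all }i,j, \tag{9}
$$

*that simulates $Y$ to accuracy $\delta$, with a trap in the open positive orthant.*

The known embeddings [11,12,17] introduce monomials or exponentials as new variables. The resulting invariant surfaces have neutral transverse directions, along which a perturbation can cause drift. We use the same device, but make the surface attracting by placing the state on a fast carrier oscillation.

*Proof.* We may assume $\delta<1$.

*Step 1: a rotationally symmetric model.* For $w=(w_0,w_*)\in\mathbb C\times\mathbb C^q$ with $w_0\neq0$, put $\zeta=w_*/w_0$. Define a field $Z$ by

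$$
\dot w_0=w_0(1-|w_0|^2),\qquad \dot\zeta=Y(\operatorname{Re}\zeta)-\mathrm i\operatorname{Im}\zeta .
$$

It simulates $Y$ with $\Pi=\operatorname{Re}\zeta$, with $\iota(\eta)=(1,(1-\delta/2)\eta)$, and with the trap

$$
\mathcal N_0=\{\tfrac12\le|w_0|\le2,\ |\operatorname{Re}\zeta|\le1,\ |\operatorname{Im}\zeta|\le1\}.
$$

The field is equivariant, meaning that $Z(e^{\mathrm i\theta}w)=e^{\mathrm i\theta}Z(w)$. Both $\Pi$ and the functions defining the trap are invariant under these rotations.

*Step 2: approximation.* Let $\mathcal I_0,\mathcal I_1$ be the modified Bessel functions. Put

$$
S(\xi)=\frac{\xi}{|\xi|}\frac{\mathcal I_1(|\xi|)}{\mathcal I_0(|\xi|)},
$$

and expand it near zero as $\sum_{m\ge0}(-1)^ma_m\xi|\xi|^{2m}$. The ratio $R=\mathcal I_1/\mathcal I_0$ satisfies $dR/dr+R/r=1-R^2$. Hence $a_0=\frac12$ and $(2m+2)a_m=\sum_{i+j=m-1}a_ia_j$ for $m\ge1$, so every $a_m$ is positive.

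The functions $S(p\cdot w)$, $p\in\mathbb C^{q+1}$, span a dense subspace of the continuous equivariant functions on $\mathcal N_0$. The argument is the duality argument used for neural networks [18]. Suppose a complex measure annihilates all of them. Expanding at $p=0$ shows that it annihilates every monomial of degree $m+1$ in $w$ and $m$ in $\bar w$. These monomials span a dense subspace, by the Stone-Weierstrass theorem and averaging over rotations. The Hahn-Banach theorem gives the claim.

We can therefore replace $Z$ by a finite sum $\sum_jv_jS(p_j\cdot w)$, with $v_j\in\mathbb C^{q+1}$, and retain the simulation.

*Step 3: Lotka-Volterra form.* Introduce variables $g_j>0$ and consider

$$
\dot w=\mathrm iw+\tau\sum_jv_j\frac{e^{\operatorname{Re}p_j\cdot w}}{g_j},\qquad
\dot g_j=\tau L\big(e^{\operatorname{Re}p_j\cdot w}-g_j\big). \tag{10}
$$

Averaging the coefficient of $\tau$ over rotations gives the field

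$$
\dot w=\sum_jv_jS(p_j\cdot w)\frac{\mathcal I_0(|p_j\cdot w|)}{g_j},\qquad
\dot g_j=L\big(\mathcal I_0(|p_j\cdot w|)-g_j\big). \tag{11}
$$

Add the constraints $|g_j-\mathcal I_0(|p_j\cdot w|)|\le\eta_1$ to the trap, and extend $\iota$ by $g_j=\mathcal I_0(|p_j\cdot w|)$. For small $\eta_1$ the previous strict inequalities persist. For $L$ then large, the new boundaries are crossed inward. So Eq. (11) simulates $Y$.

First-order averaging gives a near-identity change of coordinates that turns Eq. (10) into the rotation field, plus $\tau$ times the field (11), plus $O(\tau^2)$. The rotation affects neither $\Pi$ nor the functions defining the trap. Hence Eq. (10) simulates $Y$, with speed $\tau$, for a small $\tau>0$ that we now fix.

In the coordinates $w$ and $h_j=e^{\operatorname{Re}p_j\cdot w}/g_j$, both $\dot w$ and

$$
\dot h_j/h_j=\operatorname{Re}(p_j\cdot\dot w)+\tau L(1-h_j)
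$$

are affine functions of $(w,h)$. For each real coordinate $\xi$ of $w$, multiply the right side of its equation by $1+\eta_2\xi$, leaving the equations for the $h_j$ unchanged. For small $\eta_2>0$ the simulation persists. In the positive variables $1+\eta_2\xi$ and $h_j$, the system now has the form $\dot y_i=y_iA_i(y)$ with $A_i$ affine.

*Step 4: competition.* Add a species $y_0$ and put $E=E_0-y_0-\sum_{i\ge1}y_i$, where the constant $E_0$ exceeds $2+\sum_{i\ge1}y_i$ on the trap. Consider

$$
\dot y_0=L_1y_0E,\qquad \dot y_i=y_i\big(A_i(y)+L_2E\big).
$$

For large $L_2$ this has the form (9). Add the constraint $|E|\le\eta_3$, with $\eta_3<1$ small enough to preserve the earlier inequalities, and extend $\iota$ by $E=0$. On the new set $y_0\ge1$ and $\dot E=-L_1y_0E-\sum_{i\ge1}\dot y_i$. So it is a trap for large $L_1$. ∎

### C. Graphs with prescribed damping

Given signs $s_1,\dots,s_N\in\{\pm1\}$, join $i$ to $i\pm r$ whenever $s_r=1$. For this graph and $1\le m\le N$,

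$$
\sigma_m=\frac n2+\hat s(0)-\hat s(m),\qquad \hat s(m)=\sum_{r=1}^Ns_r\cos\frac{2\pi mr}n . \tag{12}
$$

We need rough control of all these sums and very fine control of a few.

**Lemma 4.** *Fix a finitely supported real sequence $(\beta_m)_{m\ge0}$ with $\beta_0=0$ and $\sum|\beta_m|<1$, a set $K$ of $d$ positive integers, and an integer $P\ge1$. For $k\in K$, let targets $\tau_k=n\beta_k/4+o(n)$ be given. For all large odd $n$ there are signs such that*

$$
\hat s(m)=n\beta_m/4+o(n)\ \text{ uniformly for }0\le m\le N,\qquad |\hat s(k)-\tau_k|\le n^{-P}\ \text{ for }k\in K .
$$

*Proof.* We first reserve some indices for fine corrections, using Prouhet-Thue-Morse signs.

Let $v(x)=(\cos2\pi kx)_{k\in K}$. The components of each derivative $v^{(j)}$ are linearly independent on every interval. So we can choose distinct points $x_{ji}\in(0,\frac12)$, for $0\le j\le2P+1$ and $1\le i\le d$, such that $v^{(j)}(x_{j1}),\dots,v^{(j)}(x_{jd})$ is a basis of $\mathbb R^d$ for each $j$.

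Let $h=\lceil n^{1/2}\rceil$. A *block of order $j$* is a progression $r+lh$, $0\le l<2^j$. Its signs are given by the parity of the binary digit sum of $l$, up to one overall sign that remains free. Its contribution to $\sum s_rv(r/n)$ is an iterated difference with steps $h,2h,\dots,2^{j-1}h$, and so equals

$$
\pm2^{j(j-1)/2}(h/n)^j\big[v^{(j)}(r/n)+o(1)\big].
$$

Reserve $2^jh\lceil n^{1/4}\rceil$ consecutive indices starting at $\lceil nx_{ji}\rceil$, and split them into at least $n^{3/4}$ blocks of order $j$. For large $n$ the reserved ranges are disjoint and contain $O(n^{3/4})$ indices in all.

Combinations of the block vectors of order $j$, with coefficients in $[-1,1]$, cover a ball about zero whose radius is a positive constant times $n^{3/4-j/2}$. The coefficient vectors representing a given point form a polytope. At a vertex of it, at most $d$ coefficients differ from $\pm1$, and rounding these costs $O(n^{-j/2})$.

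The blocks of order $j$ thus match any vector of length at most $n^{2/3-j/2}$, with an error that is $O(n^{-j/2})$ and hence below $n^{2/3-(j+1)/2}$. Using $j=0,\dots,2P+1$ in turn, the reserved signs match any vector of length at most $n^{2/3}$ to within $n^{-P}$.

Give the unreserved indices independent random signs with means $\sum_m\beta_m'\cos(2\pi mr/n)$, where $\beta_m'=\beta_m$ for $m\notin K$. For $0\le m\le N$ and $1\le m'\le N$,

$$
\sum_{r\ \mathrm{unreserved}}\cos\frac{2\pi mr}n\cos\frac{2\pi m'r}n=\frac n4\delta_{mm'}+O(n^{3/4}).
$$

We can therefore choose $\beta_k'=\beta_k+o(1)$, for $k\in K$, so that the expected unreserved contribution to $\hat s(k)$ is exactly $\tau_k$. The means lie in $[-1,1]$ for large $n$.

By Hoeffding's inequality, with probability tending to one all $N+1$ random sums lie within $n^{3/5}$ of their expectations. Fix such an outcome, and correct the errors on $K$ with the reserved signs. This changes every sum by only $O(n^{3/4})$. ∎

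### D. Proof of Theorem 2

Take the system (9) given by Lemma 3, together with its trap $\mathcal N$ and its maps $\Pi$ and $\iota$. These stay fixed as $n\to\infty$.

*Choice of dampings.* Let $k_i=4^i$ and $K=\{k_1,\dots,k_d\}$. The numbers $k_i$, $2k_i$ and $k_i\pm k_j$ with $i>j$ are all different, by uniqueness of base-4 expansions with digits $-1,0,1,2$.

Choose $0<\ell_1<\dots<\ell_d$ increasing so fast that $c_{ij}=b_{ij}/\ell_j$ satisfies $k_jc_{ij}>k_ic_{ji}$ for $i>j$. Define the positive numbers

$$
\Gamma_{2k_i}=4k_i^4c_{ii},\qquad
\Gamma_{k_i\pm k_j}=\tfrac12(k_i\pm k_j)\,k_ik_j\,(k_jc_{ij}\pm k_ic_{ji})\quad(i>j).
$$

Put $\Gamma_m=0$ for $m\in K$, and $\Gamma_m=1$ for all other $m\ge1$. Then for every $i\ne j$,

$$
\frac1{k_ik_j^2}\left[\frac{\Gamma_{k_i+k_j}}{k_i+k_j}+\frac{\Gamma_{|k_i-k_j|}}{k_i-k_j}\right]=c_{ij}. \tag{13}
$$

*Choice of graph.* For $m\ge1$ let $\beta_m=\beta(1-\Gamma_m)$, with $0<\beta<1$ so small that $\sum|\beta_m|<1$. Put

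$$
a=n^{-D},\qquad \chi=\frac{\beta n^5a^2}{4\pi^4}.
$$

Here $D\ge3$ is a fixed integer, so large that every power of $n$ arising below from the $\mathcal O$ bounds is $o(a^{-1/2})$. Thus $\mathcal O(a^3)=o(a^{5/2})$ and $\mathcal O(a^{5/2})=o(\chi)$.

Apply Lemma 4 with $P=2D$ and $\tau_{k_i}=n\beta/4+\chi\rho_i$. Let $\kappa$ range over the interval

$$
\big|\kappa-n/2-\hat s(0)+n\beta/4\big|<a^2 .
$$

For large $n$ this lies in $(0,n)$. It defines $\mathcal J$ through $\epsilon/\mu=2n\kappa$. By Eq. (12),

$$
\gamma_{k_i}=\chi\big(\rho_i+o(1)\big),\qquad \gamma_m=-\frac{n\beta}4\big(\Gamma_m+o(1)\big)\ \text{ uniformly in }m. \tag{14}
$$

In particular, $\gamma_m\le-1$ for all $m\in\{1,\dots,N\}\setminus K$.

For fixed $k\ne0$ we have $\alpha_k\sim n/(\pi k)$. The terms of $C_{k_ik_j}$ proportional to $\kappa$ are therefore $O(n^3)$, which is negligible beside $n^5$. Equations (5), (13) and (14), together with the definition of $\Gamma_{2k_i}$, give

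$$
a^2\ell_jC_{k_ik_j}=-\chi\big(b_{ij}+o(1)\big)\qquad\text{for all }i,j. \tag{15}
$$

*The trap.* Define

$$
y_i=\frac{V_{k_i}}{a^2\ell_i},\qquad W=\sum_{m\notin K}V_m,\qquad \Lambda^2=1+\max_{y\in\mathcal N}\sum_i\ell_iy_i,
$$

$$
\mathcal U=\{u:\ \|u\|<\Lambda a,\ \ y(u)\in\mathcal N,\ \ W(u)\le a^{5/2}\}.
$$

For each $n$, choose $\mu_0$ so small that the $O_n(\nu)$ terms in Eqs. (7) and (8) are at most $a^5$.

On $\mathcal U$, Eq. (7) gives $\|u\|^2\le(\Lambda^2-1+o(1))a^2$. So $\mathcal U$ stays away from the sphere $\|u\|=\Lambda a$ and is compact. The same equation gives $\sum_{m\notin K}|V_m|\le2a^{5/2}$.

Summing Eq. (8) over $m\notin K$, we obtain

$$
W'=2\nu\Big[\sum_{m\notin K}\gamma_m|\hat u_m|^2+\mathcal O(a^3)\Big]\le2\nu\big[-W+o(a^{5/2})\big].
$$

This is negative where $W=a^{5/2}$. For the modes in $K$, Eqs. (8), (14) and (15) give

$$
\frac{y_i'}{2\nu\chi}=y_i\Big(\rho_i-\sum_jb_{ij}y_j\Big)+o(1),
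$$

uniformly on $\mathcal U$ and in the wedge. For large $n$, all the strict inequalities for the system (9) therefore carry over. Thus $\mathcal U$ is a trap, and $\Pi\circ y$ is an observable of accuracy $\delta$. In the original time variable, its speed is $2\chi\mu$ times the speed for Eq. (9).

Finally, send $\eta\in\mathbb B$ to the state with $\hat u_{\pm k_i}=a\sqrt{\ell_i\,\iota_i(\eta)}$ and all other modes zero. At this state $y=\iota(\eta)+o(1)$ and $W=o(a^{5/2})$, uniformly in $\eta$. This is the required continuous map into the trap. ∎

### E. Proof of the corollary

On a solid torus $(\mathbb R/\mathbb Z)\times\mathbb D$, with $\mathbb D$ a large disk, take an inward-pointing field with $\dot\theta=1$ whose return map $H$ contains a Smale horseshoe. Specifically, the square $[-1,1]^2$, with coordinates $(\xi,\eta)$, contains two disjoint closed vertical strips $R_0,R_1$. Each strip is mapped into $|\eta|\le\frac12$, with one vertical side sent into $\xi\le-2$ and the other into $\xi\ge2$.

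Embed $Q$ disjoint copies of this torus in the open unit ball of $\mathbb R^3$. Extend the field to an inward-pointing $Y$, and apply Theorem 2 with $\delta$ small.

The part of the trap lying over each torus is itself a trap. In it, $\theta\circ\Pi$ increases at a rate bounded above and below by positive constants. So the return map $\mathcal P$ to the section $\Sigma=\{\theta\circ\Pi=0\}$ is continuous. By Gronwall's inequality, $\Pi\circ\mathcal P=H\circ\Pi+O(\delta)$.

Call a path in $\Sigma$ *crossing* if its image under $\Pi$ lies in the square and joins the two vertical sides. Such a path exists. Flow the segment $[-2,2]\times\{0\}$ briefly backward under $Y$, lift it by $\iota$, flow the lift forward to $\Sigma$, and take a subpath.

Every crossing path has a subpath running across $R_0$ and another running across $R_1$. The image of each under $\mathcal P$ contains a crossing path. By induction and compactness, every infinite sequence of zeros and ones is the itinerary of an orbit of $\mathcal P$. Hence $\mathcal P$ has entropy at least $\log2$.

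Since return times are bounded, the flow has positive topological entropy on each of the $Q$ traps, and therefore on each attracting set. ∎

## VI. Discussion

With three strategies, the onset of oscillation under weak additive mutation depends, to leading order, only on the total mutation rate. Theorem 1 shows that the supercritical onset survives for any odd number of strategies and generic rates. Theorem 2 shows that the insensitivity to the pattern does not extend to the dynamics as a whole. The graphs we construct are regular and undirected, they preserve the uniform state, and they all contain about half of the possible pathways. Yet among them they approximate every flow pointing into a ball, however small the mutation rate.

The result has limits. The oscillations are small, and the theorem says nothing about trajectories far from coexistence. The number of strategies depends on the target and the accuracy, and we have not estimated it. The approximation controls the vector field but not its derivatives. It therefore gives attracting sets with positive entropy, but does not show that typical trajectories have a positive Lyapunov exponent.

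Two questions are left open. One is the smallest $n$ for which chaos reaches the zero-sum, zero-mutation limit. The other is whether, for $n\ge5$, the exceptional patterns excluded from Theorem 1 also have stable limit cycles near that limit.
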